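# BOOTSTRAP RATES OF CONVERGENCE BEYOND THE ORDER $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

Let $D$ be the uniform distance between the normal law and the bootstrap distribution of a standardized mean of $n$ observations. For populations with finite variance, Hall (1988) found the order of $D$ up to terms of size $o(n^{-1/2})$. We show that for every nonconstant sample, and with absolute constants, $D+n^{-1}$ has the order of a centred version of Hall's rate plus the supremum of an explicit series over the peaks of the empirical characteristic function. For populations with finite variance this gives an almost sure asymptotic equivalent of $D$, with no smoothness condition and no additive error, unless the first four moments are those of a normal law. In that case an error $O(n^{-5/4}\log^3n)$ remains. We then prove, for finite variance, that the uniform error of the bootstrap is almost surely of smaller order than that of the normal approximation if and only if the population is nonlattice and has a finite, nonzero third central moment. Necessary and sufficient conditions are also given for the same property in probability. They allow the third moment to be infinite.

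*AMS subject classifications.* Primary 60F05, 60G50; secondary 62G09.

*Key words and phrases.* Bootstrap, central limit theorem, Edgeworth expansion, empirical characteristic function, rate of convergence, slow variation.

## 1. Introduction

For a nonlattice population with three finite moments, the bootstrap reproduces the skewness term in the distribution of a standardized mean [Singh (1981)]. Hall (1988) investigated what happens when only two moments are assumed. He obtained the rate at which the bootstrap distribution approaches normality, apart from an error of size $o(n^{-1/2})$. This error can conceal the whole of the rate, for instance when the population is nonlattice and its third moment vanishes. In this paper we identify the concealed term. We also determine exactly which populations with finite variance make the bootstrap an order of magnitude more accurate than the normal approximation.

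Let $X,X_1,X_2,\dots$ be independent and identically distributed. Write $\bar X$ and $\hat\sigma^2=n^{-1}\sum_j(X_j-\bar X)^2$ for the mean and variance of the first $n$. Let $\bar X^*$ be the mean of $n$ draws with replacement from this sample, and $P^*$ probability given the sample. Put
$$S^*=n^{1/2}(\bar X^*-\bar X)/\hat\sigma,\qquad F_n^*(x)=P^*(S^*\le x),\qquad D=\|F_n^*-\Phi\|,$$
where $\|\cdot\|$ is the supremum norm and $\Phi,\phi$ are the standard normal distribution and density functions. When $EX=0$ and $EX^2=1$, let $F_n$ be the distribution function of $n^{1/2}\bar X$. Under these two conditions, Theorems 2.1 and 2.2 of Hall (1988) state that, almost surely and uniformly,
$$F_n^*-\Phi=\hat L_n+\hat R_n+o(\hat\delta_n+n^{-1/2}),\qquad \hat\delta_n=n^{-3/2}\Big|\sum_jX_j^3\Big|+n^{-2}\sum_jX_j^4.\tag{1.1}$$
Here $\hat L_n$ is smooth and has exact order $\hat\delta_n$, while $\hat R_n$ is a sawtooth correction if $X$ is lattice and zero otherwise. Hall also gives a remainder $O(\hat\delta_n^2+n^{-1})$, with a recentred smooth term, for lattice populations and under Cramér's condition. No bound of that kind holds in general (Example 2.2).

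In Section 2 we replace $\hat R_n$ by a correction $R$ defined for every nonconstant sample. The term $n^{-1/2}$ then disappears from the remainder, and the result becomes a finite-sample inequality with an absolute constant. Since $R$ is continuous, the pointwise form of the inequality carries an extra term near the jumps of $F_n^*$. The resulting formula for $D$ carries no such term.

Section 3 takes up the question, posed by Hall, of when $F_n^*$ is closer to $F_n$ than $\Phi$ is. He treated it through a series of examples and concluded that, in practical terms, a finite third moment is what is needed. For populations with zero mean and unit variance we prove that
$$\|F_n-F_n^*\|=o(\|F_n-\Phi\|)\quad\text{almost surely}\tag{1.2}$$
if and only if $X$ is nonlattice, $E|X|^3<\infty$ and $EX^3\ne0$. The "if" part follows from Esseen (1945) and Singh (1981); the converse is our contribution. We also characterize (1.2) with convergence in probability, where the answer is different.

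Several earlier results are close to ours. Two-sided bounds in terms of truncated moments go back to Rozovskii (1978) and Hall (1982). The part of our lower bound that involves only sample moments is a case of the inequality of Hall and Barbour (1984). For a fixed law with four moments, Bobkov (2018) relates the Edgeworth error to the decay of $1-|Ee^{itX}|$, up to logarithmic factors. Angst and Poly (2017) and Song (2018) obtain expansions under weak Cramér conditions, the latter for resampling distributions. The idea of building oscillating terms from the peaks of a characteristic function is Esseen's. It has been developed by Dolgopyat and Hafouta (2022) for integer-valued summands, and by Dolgopyat and Fernando (2023) for generic laws with finitely many atoms. First-order theory for infinite variance is in Athreya (1987) and Hall (1990).

Our method for arbitrary samples has two steps. We show that all peaks that matter have nearly the same Gaussian shape, and that their mean square height is controlled by $D$ itself. The accumulated error is therefore small relative to the quantity being estimated. In Section 3 the main difficulty is to show that the bootstrap cannot gain by imitating the oscillations of $F_n$. The reason is that division by $\hat\sigma$ displaces their frequencies at random. Section 4 contains the proofs.

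## 2. Leading term for an arbitrary sample

Fix $n\ge2$ and a sample with $\hat\sigma>0$. Define
$$a_j=\frac{X_j-\bar X}{n^{1/2}\hat\sigma},\qquad \kappa=\sum_ja_j^3,\qquad q=\sum_ja_j^4,\qquad \tilde\delta=|\kappa|+q.$$
Then $n^{-1}\le q\le1$ and $|\kappa|\le q^{1/2}$. If $EX=0$ and $EX^2=1$, then almost surely $\tilde\delta=\{1+o(1)\}\hat\delta_n+O\{n^{-1}(\log\log n)^{1/2}\}$. Thus $\tilde\delta$ is a centred version of Hall's rate. The smooth part of our expansion is
$$L=-\tfrac16\kappa\,\phi''+\tfrac1{24}(q-3n^{-1})\,\phi'''.$$

The characteristic function of $S^*$ is $\psi=f^n$, where $f(t)=n^{-1}\sum_je^{ita_j}$. Put
$$\Lambda=\{\log(e/q)\}^2,\qquad h=e^{-\Lambda},\qquad\omega(t)=\exp(-h^4t^2/2).$$
As $q\to0$, $h$ decreases faster than any power of $q$. Call $\tau>0$ a *peak* if $|\psi|$ has a local maximum at $\tau$ and $|\psi(\tau)|\ge h^2$. Near a peak, let $\theta$ be a smooth branch of $\arg\psi$. For $q\le q_0$, where $q_0>0$ is a small absolute constant fixed in the proofs, define
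$$R(x)=2\sum_{\text{peaks }\tau}\frac{|\psi(\tau)|\,\omega(\tau)}{\tau}\,\sin\{\tau x-\theta(\tau)\}\,\phi\{x-\theta'(\tau)\}.\tag{2.1}$$
We shall see that the peaks are well separated, so the series converges absolutely. For $q>q_0$ put $R=0$. Write $\rho=\|R\|$.

**THEOREM 2.1.** *There is an absolute constant $C$ such that, for every sample with $\hat\sigma>0$,*
$$C^{-1}(\tilde\delta+\rho)\le D+n^{-1}\le C(\tilde\delta+\rho).$$

The next theorem shows that $L+R$ is the leading term. Its remainder is
$$\varepsilon=\tilde\delta^2+\Lambda^{3/2}q^{3/4}(\tilde\delta+\rho)^{1/2}\le Cq^{1/4}\{\log(e/q)\}^3(\tilde\delta+\rho),\tag{2.2}$$
which is $o(\tilde\delta+\rho)$ whenever $q\to0$.

**THEOREM 2.2.** *There is an absolute constant $C$ such that, for every sample with $\hat\sigma>0$,*
$$\big|\,D-\|L+R\|\,\big|\le C\varepsilon,\tag{2.3}$$
*and for every real $x$,*
$$|F_n^*(x)-\Phi(x)-L(x)-R(x)|\le C\varepsilon+P^*(|S^*-x|\le h).\tag{2.4}$$

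The last term in (2.4) accounts for the jumps of $F_n^*$, which no continuous function can follow. Its integral over $x$ is $2h$. It can therefore be absorbed into $C\varepsilon$ outside a set of Lebesgue measure at most $2h^{1/2}$.

For random samples, the term $n^{-1}$ in Theorem 2.1 is needed for only one class of populations with finite variance.

**COROLLARY 2.3.** (i) *Let $EX=0$ and $EX^2=1$. Suppose that $EX^4\ne3$ (the value $\infty$ is allowed), or that $EX^4=3$ and $EX^3\ne0$. Then almost surely*
$$D/\|L+R\|\to1\qquad\text{and}\qquad D\asymp\tilde\delta+\rho.$$

(ii) *If the first four moments of $X$ are $0,1,0,3$, then $D=\{1+o(1)\}\|L+R\|+O(n^{-5/4}\log^3n)$ almost surely.*

(iii) *If $X$ has infinite variance and is in the domain of attraction of the normal law, the conclusions of* (i) *hold in probability.*

Some exception is unavoidable. For normal $X$, the two-term Edgeworth expansion shows that $nD$ converges in distribution to the modulus of a centred normal variable, whereas $n\tilde\delta\ge1$.

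**EXAMPLE 2.1.** Let $X$ be lattice, with finite variance and maximal span $b$, and put $b_n=b/(n^{1/2}\hat\sigma)$. For large $n$ the peaks are the points $2\pi k/b_n$, $k\ge1$. At these points $\psi=1$ and $\theta'=0$, so
$$R(x)=b_n\phi(x)\sum_{k\ge1}\frac{\omega(2\pi k/b_n)}{\pi k}\sin(2\pi kx/b_n).$$
This is the correction $\hat R_n$ of (1.1), with its sawtooth smoothed on the scale $h^2$.

**EXAMPLE 2.2.** We use a family of laws studied by Bobkov (2018). Let $X$ be uniform on $\{\pm1,\pm\xi\}$, where $\xi$ is irrational. Suppose that, for some $p>1$ and infinitely many integers $k$, the number $k\xi$ is within $k^{-p}$ of an integer. Take $n=\lfloor k^{2p}\rfloor$. Then
$$|\psi(2\pi kn^{1/2}\hat\sigma)|\ge\cos^n(2\pi k^{-p}),$$
which is bounded away from zero. Inequality (4.6) below gives $D\ge cn^{-1/2-1/(2p)}$. On the other hand, $\tilde\delta=O\{n^{-1}(\log\log n)^{1/2}\}$ almost surely. Along this subsequence, therefore, $D\sim\rho$. Since $p$ may be large, the remainder in (1.1) cannot be improved by any power of $n$ without a new term, even for bounded nonlattice populations.

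## 3. Comparison with the normal approximation

In this section $EX=0$ and $EX^2=1$. The errors of the two approximations are
$$d_n=\|F_n-\Phi\|,\qquad e_n=\|F_n-F_n^*\|,$$
where we set $F_n^*=\Phi$ if $\hat\sigma=0$.

**THEOREM 3.1.** *We have $e_n=o(d_n)$ almost surely if and only if $X$ is nonlattice, $E|X|^3<\infty$ and $EX^3\neq0$.*

Theorem 3.1 of Hall (1988) characterizes the validity of a one-term Edgeworth expansion of $F_n^*$ with error $o(n^{-1/2})$. The present statement compares the two actual errors, whether they are larger or smaller than $n^{-1/2}$.

For the weak version, let $\alpha(t)=Ee^{itX}$ and define
$$\mu(x)=E\{X^3I(|X|\le x)\},\qquad\mu_n=\mu(n^{1/2}),\qquad x_n=|n\mu_n|^{1/3},$$
$$t_n=\inf\{t\ge1:|\alpha(t)|\ge1-n^{-1}\},\qquad\inf\emptyset=\infty.$$

**THEOREM 3.2.** *We have $e_n=o_p(d_n)$ if and only if $\mu(x)\ne0$ for all large $x$ and*

(a) $x^3P(|X|>x)/\mu(x)\to0$ *as* $x\to\infty$;

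(b) $\mu(x_n)/\mu_n\to1$;

(c) $t_n|\mu_n|\to\infty$.

*In that case $d_n\sim(72\pi n)^{-1/2}|\mu_n|$.*

Condition (a) makes skewness the dominant smooth term of $F_n$. The distribution $F_n$ depends on the third moment truncated at $n^{1/2}$, but a typical sample reveals that moment only up to the level $x_n=n^{1/3+o(1)}$. Condition (b) says that the two agree. Condition (c) makes the oscillations of $F_n$ negligible. Given that $\mu_n\neq0$, it holds under Cramér's condition. It also holds if $|\mu_n|\to\infty$, or if $X$ is nonlattice and $\liminf|\mu_n|>0$.

**EXAMPLE 3.1.** Let $X$ be bounded below, with $P(X>x)\sim x^{-3}(\log x)^{-\beta}$. If $\beta<1$, then $\mu(x_n)/\mu_n\to(2/3)^{1-\beta}$ and (b) fails; the case $\beta=0$ corresponds to Example 3.4 of Hall (1988). If $\beta=1$, then $\mu(x)\sim3\log\log x$ and all three conditions hold. The bootstrap is then better by an order of magnitude in probability, although $E|X|^3=\infty$. It is not better by an order of magnitude almost surely.

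**EXAMPLE 3.2.** If $X$ is symmetric then $\mu\equiv0$, so $e_n=o_p(d_n)$ fails whatever the tails or the arithmetic structure. A zero third moment does not by itself have this effect. Suppose $X$ has a density, is bounded below, and satisfies $EX^3=0$ and
$$P(X>x)\sim x^{-3}(\log x)^{-1}(\log\log x)^{-2}.$$
Then $\mu(x)\sim-3/\log\log x$ and Theorem 3.2 applies. Both errors are $o_p(n^{-1/2})$, so (1.1) cannot separate them.

## 4. Proofs

The letters $C$ and $c$ denote positive constants. They are absolute until the end of the proof of Theorem 2.1, and may afterwards depend on the law of $X$. We use two standard inequalities [Petrov (1975), Chapters III and V].

*Esseen's inequality.* Let $F$ be a distribution function, and let $G$ have bounded variation, limits $0$ and $1$ at $\mp\infty$, and $|G'|\le M$. If $\hat F,\hat G$ are their Fourier–Stieltjes transforms, then for $T>0$,
$$\|F-G\|\le C\int_0^T|\hat F-\hat G|\,\frac{dt}t+\frac{CM}T .$$

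*The concentration inequality.* A sum of $k$ independent copies of a fixed nondegenerate variable falls in a given interval of length $l$ with probability at most $C(l+1)k^{-1/2}$.

Fix smooth functions $w_0,w_1\ge0$. The first is supported in $[\frac12,1]$ and is not identically zero. The second is supported in $[\frac12,3]$ and equals $1$ on $[1,2]$.

**LEMMA 4.1.** *Let $F,G$ be distribution functions, $\chi$ a characteristic function, and $w\in\{w_0,w_1\}$. For $T>0$,*
$$\Big|T^{-1}\int\chi(t)\{\hat F(t)-\hat G(t)\}w(t/T)\,dt\Big|\le C\|F-G\|,\tag{4.1}$$
$$T^{-1}\int_T^{2T}|\hat F(t)|^2dt\le C\big(\|F-\Phi\|+e^{-T^2/4}\big).\tag{4.2}$$

PROOF. Convolution with a probability law does not increase $\|F-G\|$, so we may take $\chi=1$. The expression inside the modulus in (4.1) is then $\int W(Tx)\,d(F-G)(x)$, where $W(y)=\int e^{ity}w(t)\,dt$. Integration by parts bounds it by $\|F-G\|\int|W'|$. For (4.2), apply (4.1) with $w_1$ to $|\hat F|^2$ and $e^{-t^2}$. The corresponding distribution functions differ by at most $2\|F-\Phi\|$. □

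Write $g=\log\psi$, using a local branch, and $\lambda=-\log|\psi|$.

**LEMMA 4.2.** *If $q\lambda(t)\le\frac12$, then $|g''(t)+1|\le13\{q\lambda(t)\}^{1/2}$.*

PROOF. Put $r=|f(t)|$ and $z_j=e^{ita_j}\overline{f(t)}/r$. Then $1-r\le\lambda/n\le q\lambda\le\frac12$. Also $\sum z_j=nr$, so
$$\sum|z_j-1|^2=2n(1-r)\le2\lambda.$$
Let $A_k=\sum a_j^kz_j$. Since $\sum a_j=0$ and $\sum a_j^2=1$, the Cauchy–Schwarz inequality gives $|A_1|^2\le2\lambda$ and $|A_2-1|^2\le2q\lambda$. Differentiation gives $g''=-A_2/r+A_1^2/(nr^2)$. Hence
$$|g''+1|\le2(2q\lambda)^{1/2}+2q\lambda+8q\lambda\le13(q\lambda)^{1/2}.\qquad\square$$

**PROOF OF THEOREM 2.2.** If $q>q_0$, the left sides of (2.3) and (2.4) are bounded and $\varepsilon\ge q_0^2$. So assume $q\le q_0$. Put $c_0=26^{-2}$ and $\ell=(c_0/2q)^{1/2}$, and take $q_0$ so small that $8\Lambda\le\ell^2$.

*Step 1: the shape of the peaks.* By Lemma 4.2, $\frac12\le\lambda''\le\frac32$ on the open set $\{\lambda<c_0/q\}$. Each component of this set is therefore a bounded interval. It contains a single critical point $\tau$, and on it
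$$\lambda(\tau)+s^2/4\le\lambda(\tau+s)\le\lambda(\tau)+3s^2/4.\tag{4.3}$$
At the endpoints $\lambda=c_0/q$. Thus if $\tau$ is a peak or the origin, so that $\lambda(\tau)\le2\Lambda$, its component contains the *window* $[\tau-\ell,\tau+\ell]$. The windows are disjoint, and every peak is at least $2\ell$. Any $t\ge0$ with $\lambda(t)\le2\Lambda$ is within $(8\Lambda)^{1/2}\le\ell$ of a peak or the origin. Hence $|\psi|<h^2$ on the rest of the positive axis.

At a peak, $g'(\tau)=i\theta'(\tau)$. Lemma 4.2, (4.3) and Taylor's formula give, for $|s|\le\ell$,
$$|g(\tau+s)-g(\tau)-is\theta'(\tau)+s^2/2|\le Cs^2\{q(\Lambda+s^2)\}^{1/2}.$$
Using $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ and (4.3), we obtain
$$\big|\psi(\tau+s)-\psi(\tau)e^{is\theta'(\tau)-s^2/2}\big|\le C(q\Lambda)^{1/2}|\psi(\tau)|e^{-s^2/8}.\tag{4.4}$$

*Step 2: the central window.* Let $|t|\le\ell$. We have $\sum|a_j|^3\le q^{1/2}$, $\sum|a_j|^5\le q^{5/4}$ and $|f(t)-1|\le t^2/(2n)$. Expand $f$ to fourth order, and use $n\log f=n(f-1)-\frac12n(f-1)^2+O(t^6n^{-2})$ together with $n^{-1}\le q$. The result is
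$$g(t)+t^2/2=\kappa(it)^3/6+(q-3n^{-1})t^4/24+O(q^{5/4}|t|^5).$$
By (4.3), the exponential of the left side has modulus at most $e^{t^2/4}$. The transform of $\Phi+L$ is
$$\psi_0(t)=e^{-t^2/2}\{1+\kappa(it)^3/6+(q-3n^{-1})t^4/24\}.$$
Since $|e^z-1-z|\le|z|^2\max(1,|e^z|)$, it follows that
$$|\psi(t)-\psi_0(t)|\le C(\tilde\delta^2+q^{5/4})|t|e^{-t^2/8}\le Cq^{1/4}\tilde\delta\,|t|e^{-t^2/8}.\tag{4.5}$$

*Step 3: the total height of the peaks.* By (4.3), $|\psi|\ge c|\psi(\tau)|$ on $[\tau,\tau+1]$. For $T\ge2\ell$, inequality (4.2) applied at $T$ and $2T$ therefore gives
$$\sum_{T\le\tau<2T}|\psi(\tau)|^2\le CT(D+e^{-T^2/4})\le CT(D+q).\tag{4.6}$$
There are at most $T/\ell$ peaks in $[T,2T)$. By the Cauchy–Schwarz inequality,
$$\sum_{T\le\tau<2T}|\psi(\tau)|/\tau\le Cq^{1/4}(D+q)^{1/2}.$$
The sum of $\omega(T/4)$ over $T=2\ell,4\ell,8\ell,\dots$ is at most $C\Lambda$. Hence
$$\sum_\tau|\psi(\tau)|\,\omega(\tau/4)/\tau\le C\Lambda q^{1/4}(D+q)^{1/2}.\tag{4.7}$$

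*Step 4: inversion.* Let $Z$ be standard normal and independent of $S^*$, and let $F^\circ(x)=P^*(S^*+h^2Z\le x)$. Smoothing $\Phi+L$ in the same way changes it by $O(h^2)$. Thus
$$F^\circ(x)-\Phi(x)-L(x)=-\frac1\pi\int_0^\infty\operatorname{Im}\big[e^{-itx}\{\psi(t)-\psi_0(t)\}\big]\frac{\omega(t)}t\,dt+O(h^2).$$
By (4.5), the range $[0,\ell]$ contributes $O(\tilde\delta^2+q^{5/4})$. Beyond $\ell$, the term $\psi_0$ contributes $O(q^2)$. Outside the windows, $\psi$ contributes $O(h^2\Lambda)=O(q^2)$.

In the window of a peak we have $|s|\le\ell\le\tau/2$, and so
$$\Big|\frac{\omega(\tau+s)}{\tau+s}-\frac{\omega(\tau)}\tau\Big|\le\frac{C|s|\,\omega(\tau/4)}{\tau^2}\le\frac{Cq^{1/2}|s|\,\omega(\tau/4)}\tau.$$
Make this replacement, apply (4.4), and extend the integral over $s$ to the whole line. Since $\int e^{-isy-s^2/2}ds=2\pi\phi(y)$, the window contributes the corresponding term of (2.1), with error at most
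$$C(q\Lambda)^{1/2}|\psi(\tau)|\,\omega(\tau/4)/\tau.$$
Summing by (4.7), we find that
$$\|F^\circ-\Phi-L-R\|\le C\varepsilon',\qquad\varepsilon'=\tilde\delta^2+\Lambda^{3/2}q^{3/4}(D+\tilde\delta)^{1/2}.\tag{4.8}$$

*Step 5: removing the smoothing.* Since $P(|h^2Z|>h)\le h^2$,
$$|F_n^*(x)-F^\circ(x)|\le P^*(|S^*-x|\le h)+h^2,$$
$$F^\circ(x-h)-h^2\le F_n^*(x)\le F^\circ(x+h)+h^2.$$
The second line gives $D\le\|F^\circ-\Phi\|+Ch$. Convolution gives $\|F^\circ-\Phi\|\le D+Ch^2$. Together with (4.8), these bounds prove (2.3) and (2.4) with $\varepsilon'$ in place of $\varepsilon$.

Finally, $\varepsilon'\le C\Lambda^{3/2}q^{1/4}(D+\tilde\delta)$ and $\|L\|\le C\tilde\delta$. If $q_0$ is small enough, we may absorb the multiple of $D$ and conclude that
$$D\le C(\tilde\delta+\rho).\tag{4.9}$$
Hence $\varepsilon'\le C\varepsilon$. □

**PROOF OF THEOREM 2.1.** The upper bound follows from (4.9) and $n^{-1}\le q$, and is trivial if $q>q_0$.

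For the lower bound, first let $q\le q_0$. Integrate $\psi-e^{-t^2/2}$ against $w_0$, and take real and imaginary parts. By (4.1) and (4.5),
$$|\kappa|+|q-3n^{-1}|\le CD+Cq^{1/4}\tilde\delta.\tag{4.10}$$
For small $q_0$ this gives $\tilde\delta\le C(D+n^{-1})$. Also $\rho\le\|L+R\|+\|L\|\le C(D+\tilde\delta)$, by (2.3) with $\varepsilon'$.

Now let $q>q_0$, so that $\rho=0$. Let $Y,Y'$ be independent draws from the $a_j$. Then $|f(t)|^2=E\cos t(Y-Y')$, $E(Y-Y')^2=2/n$ and $E(Y-Y')^4\ge2q/n$. As $1-\cos y\le y^2/2-y^4/30$ for $|y|\le2$, we have
$$n\{1-|f(t)|^2\}\le t^2-qt^4/15,\qquad|t|\le1.$$
Consequently $|\psi(t)|^2-e^{-t^2}\ge cq-Cn^{-1}$ on $[\frac12,1]$. By (4.1), $q\le C(D+n^{-1})$, and $\tilde\delta\le2q/q_0$. □

**PROOF OF COROLLARY 2.3.** When the variance is finite, $\max_{j\le n}|X_j|=o(n^{1/2})$ almost surely. Hence $q\le\max a_j^2\to0$. Moreover $nq\to EX^4\in[1,\infty]$, and $n^{1/2}\kappa\to EX^3$ if $EX^4<\infty$.

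In case (i), the left side of (4.10) is thus eventually at least $c\tilde\delta$. So $n^{-1}\le\tilde\delta=O(D)$, and the two theorems give the result. In case (ii), $q\sim3/n$, and (2.2) gives $\varepsilon=O\{n^{-1/4}\log^3n\,(D+n^{-1})\}$.

In case (iii), $\max X_j^2/\sum X_j^2\to0$ in probability [O'Brien (1980)]. Since $E|X|<\infty$ and $\hat\sigma\to\infty$, it follows that $q\to0$ in probability. Hölder's inequality gives
$$nq\ge\hat\sigma^2\Big/\Big(n^{-1}\sum|X_j-\bar X|\Big)^2\to\infty,$$
and the argument for (i) applies. □

From now on $EX=0$ and $EX^2=1$. Define
$$\gamma_n=E\{X^2\min(1,X^2/n)\},\qquad\nu_n=n^{-1/2}\mu_n,\qquad\delta_n=\gamma_n+|\nu_n|.$$
Then $\delta_n\to0$ and $\gamma_n\ge c/n$. For $n\le N\le5n$ we have $\gamma_N\le\gamma_n\le5\gamma_N$ and $|\mu_N-\mu_n|\le N^{1/2}\gamma_n$, so that $\delta_N\asymp\delta_n$. Also put
$$\chi_n(t)=\alpha(t/n^{1/2})^n,\qquad\hat\alpha(v)=n^{-1}\sum_je^{ivX_j},\qquad\Gamma(v)=\frac1{2n}\sum_{j,k\le n/2}\{1-\cos v(X_j-X_k)\}.$$
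Note that $|\psi(t)|=|\hat\alpha\{t/(n^{1/2}\hat\sigma)\}|^n$ and
$$|\hat\alpha(v)|^n\le\exp\big[-\tfrac12n\{1-|\hat\alpha(v)|^2\}\big]\le e^{-\Gamma(v)}.\tag{4.11}$$
Part (i) of the next lemma is of the type found in Hall (1982), and part (iii) uses the averaging device of Hoeffding (1963).

**LEMMA 4.3.** *There is $c_1\in(0,\frac12)$ with the following properties.*

(i) *For $|t|\le c_1n^{1/2}$,*
$$\chi_n(t)=e^{-t^2/2}\{1+u_n(t)\}+O\{(\delta_n^2+n^{-1})|t|e^{-t^2/8}\},$$
*where $u_n(t)=\nu_n(it)^3/6+O\{\gamma_n(t^2+t^4)\}$ and $\operatorname{Re}u_n\ge c\gamma_n$ on $[\frac12,1]$. Furthermore, for large $n$,*
$$c\delta_n-n^{-1}\le d_n\le C(\delta_n+n^{-1/2}).\tag{4.12}$$

(ii) *Almost surely, for large $n$, we have $\Gamma(v)\ge cnv^2$ for $|v|\le2c_1$, and*
$$\int_0^{c_1n^{1/2}}|\psi-\psi_0|\,\frac{dt}t\le Cq^{1/4}\tilde\delta.$$

(iii) *For all $v$, $E|\hat\alpha(v)|^n\le\exp[-\frac14\lfloor n/2\rfloor\{1-|\alpha(v)|^2\}]$.*

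PROOF. (i) Take $u_n(t)=nE(e^{iy}-1-iy+y^2/2)$, with $y=tX/n^{1/2}$. Its stated properties follow by splitting at $|X|=n^{1/2}$ and from $\cos y-1+y^2/2\ge c\min(y^2,y^4)$. For small $c_1$,
$$\log\chi_n(t)+t^2/2=u_n(t)+O(t^4/n),$$
and this has modulus at most $t^2/4$. Exponentiating gives the expansion. The upper bound in (4.12) follows from Esseen's inequality. The lower bound follows from (4.1) with $w_0$, taking first real and then imaginary parts.

(ii) Choose $B$ so that $X$ is nondegenerate on $\{|X|\le B\}$, and let $c_1\le1/(4B)$. Keep only those terms of $\Gamma$ with $|X_j|,|X_k|\le B$. The inequality $1-\cos y\ge y^2/3$ for $|y|\le1$ and the strong law give the first claim. By (4.11), $|\psi(t)|\le e^{-ct^2}$ for $|t|\le c_1n^{1/2}$. Use this bound beyond $\ell$ and (4.5) up to $\ell$.

(iii) Let $k=\lfloor n/2\rfloor$, and let $U$ be the average of $1-\cos v(X_i-X_j)$ over $i\ne j$. The exponent in the middle of (4.11) is at most $-kU/2$. Now $kU$ is an average of sums over $k$ disjoint pairs. By Jensen's inequality, $Ee^{-kU/2}\le(Ee^{-\eta/2})^k$, where $\eta=1-\cos v(X_1-X_2)$. Finally, $e^{-\eta/2}\le1-\eta/4$ and $E\eta=1-|\alpha(v)|^2$. □

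**PROOF OF THEOREM 3.2.** In Steps 1–4 we assume $e_n=o_p(d_n)$. Step 5 proves sufficiency.

*Step 1: low frequencies.* Put $d_n'=d_n+n^{-1}$ and $B_n=n^{3/2}d_n'$. Theorem 2.1 and $D\le d_n+e_n$ give $\tilde\delta=O_p(d_n')$. By (4.12), $\delta_n=O(d_n')$. Integrate $\psi-\chi_n$ against $w_0$. By (4.1), (4.5) and Lemma 4.3(i), the imaginary and real parts give, whenever $q\le q_0$ and $n$ is large,
$$\kappa=m_n+O(e_n+q^{1/4}\tilde\delta),\qquad\gamma_n\le C(e_n+q+q^{1/4}\tilde\delta+\delta_n^2+n^{-1}).\tag{4.13}$$
Here $m_n$ is nonrandom and $m_n=\nu_n+O(\gamma_n+\delta_n^2+n^{-1})=O(d_n')$.

Let $V=X^3-3X$, and define $V_j$ likewise. Since
$$\hat\sigma^3n^{3/2}\kappa=\sum(X_j-\bar X)^3=\sum V_j+o_p(n^{1/2}),$$
we have $\sum V_j=n^{3/2}m_n+o_p(B_n)$. Let $V'$ be an independent copy of $V$. By symmetrization, $\{E\cos t(V-V')/B_n\}^n\to1$ uniformly on $[0,1]$. Taking logarithms and integrating over $t$, we obtain
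$$nE\min\{1,(V-V')^2/B_n^2\}\to0.\tag{4.14}$$

If $V$ is nondegenerate, (4.14) forces $n/B_n^2\to0$, that is, $nd_n\to\infty$. If $V$ is constant, then $X$ takes at most three values and $V=EX^3$. Either $EX^3\neq0$, or $X\in\{0,\pm\sqrt3\}$ is lattice. In both cases $d_n\ge cn^{-1/2}$, by (4.12) or the local limit theorem. So always $nd_n\to\infty$, $d_n'\sim d_n$ and $n=o(B_n^2)$.

By the weak symmetrization inequality, (4.14) remains true with a median of $V$ in place of $V'$. As $X^3=V+3X$ and $n=o(B_n^2)$, it follows that
$$nE\min(1,X^6/B_n^2)\to0.\tag{4.15}$$
Hence $\sum X_j^6=o_p(B_n^2)$, and
$$q\le16\hat\sigma^{-4}n^{-2}\Big(\sum X_j^2\Big)^{1/2}\Big(\sum X_j^6\Big)^{1/2}=o_p(d_n).\tag{4.16}$$
Returning to (4.13), we conclude that
$$\gamma_n=o(d_n),\qquad m_n=\nu_n+o(d_n),\qquad\tilde\delta\le\delta_n+o_p(d_n),\qquad\sum X_j^3=n\mu_n+o_p(B_n).\tag{4.17}$$

Our next aim is to prove
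$$d_n=O(\delta_n),\qquad(t_nn^{1/2})^{-1}=o(d_n).\tag{4.18}$$

*Step 2: proof of (4.18) for lattice $X$.* Let $b$ be the maximal span. By the local limit theorem, $F_n$ has two atoms, a distance $bn^{-1/2}$ apart, each of mass at least $cn^{-1/2}$. All atoms of $F_n^*$ are multiples of $b/(n^{1/2}\hat\sigma)$. So $e_n\ge cn^{-1/2}/2$ unless $\hat\sigma$ is an integer.

Now $\hat\sigma\to1$, and $\hat\sigma=1$ means $\sum(X_j^2-1)=n\bar X^2$. This event has probability tending to zero, by the concentration inequality. If $X^2$ is nondegenerate, apply it to $\sum X_j^2$ and use $n\bar X^2=O_p(1)$. If $X^2\equiv1$, apply it to $\sum X_j$. Therefore $n^{-1/2}=o(d_n)$, and (4.18) follows from (4.12) and $t_n\ge1$.

*Step 3: proof of (4.18) for nonlattice $X$.* Here $X^2$ is nondegenerate. Let $\mathcal N=\{n:\gamma_n\le n^{-1/2}\}$. We first show that, as $n\to\infty$ through $\mathcal N$,
$$J_n\equiv\int_{c_1n^{1/2}}^n|\chi_n|^2|\psi|\,\frac{dt}t=\int_{c_1}^{n^{1/2}}|\alpha(u)|^{2n}|\hat\alpha(u/\hat\sigma)|^n\frac{du}u=o_p(d_n).\tag{4.19}$$

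Fix $A\ge1$. Let $\Omega$ be the event that $|\hat\sigma-1|\le n^{-1/5}$, that $n\bar X^2\le A$, and that $\Gamma(v)\ge cnv^2$ for $|v|\le2c_1$. Truncation at $n^{1/2}$ and Chebyshev's inequality give $n^{-1}\sum X_j^2-1=O_p(\gamma_n^{1/2})$. So $P(\Omega^c)\le A^{-1}+o(1)$ along $\mathcal N$.

Fix $u\in[1,n^{1/2}]$ and condition on the $X_j$ with $j\le n/2$, which determine $\Gamma$. On $\Omega$, the point $u/\hat\sigma$ lies in a fixed union of at most $C(1+un^{-1/5})$ closed intervals of length $2c_1$. In one such interval, let $v_0$ minimize $\Gamma$. The inequality
$$1-\cos(y\pm y')\le2(1-\cos y)+2(1-\cos y')\tag{4.20}$$
gives $4\Gamma(v)\ge\Gamma(v-v_0)\ge cn(v-v_0)^2$ throughout that interval.

On $\Omega$, confining $u/\hat\sigma$ to an interval of length $n^{-1/2}$ confines $\sum_{j>n/2}X_j^2$ to an interval of length $Cn^{1/2}u^{-1}+A$. By the concentration inequality, this has conditional probability at most $CA/u$. Sum over consecutive intervals of length $n^{-1/2}$ around each $v_0$, using (4.11). We obtain
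$$E\{|\hat\alpha(u/\hat\sigma)|^n;\Omega\}\le CA(u^{-1}+n^{-1/5}).$$

By (4.2), $U^{-1}\int_U^{2U}|\alpha|^{2n}du\le Cd_n$ for all $U\ge1$. For fixed $K\ge1$, the integral of $|\alpha|^{2n}$ over $[c_1,K]$ is exponentially small, because $X$ is nonlattice. Splitting $[K,n^{1/2}]$ into dyadic blocks gives
$$E(J_n;\Omega)\le o(d_n)+CA(K^{-1}+n^{-1/5}\log n)\,d_n.$$
Letting $n$, then $K$, then $A$ tend to infinity proves (4.19).

Now let $N\in\{3n,3n+1,3n+2\}$. Let $H$ be the distribution function of $n^{-1/2}\sum_{j\le N-n}X_j$, and $\Phi_N$ that of the centred normal law with variance $N/n$. Then
$$d_N=\|H*F_n-\Phi_N\|\le e_n+\|H*F_n^*-\Phi_N\|.$$
Apply Esseen's inequality with $T=n$. Up to $c_1n^{1/2}$ use Lemma 4.3(i), with sample size $N-n$, and Lemma 4.3(ii). Beyond that point use $|\hat H|\le|\chi_n|^2$. With probability tending to one,
$$d_N\le e_n+C(\delta_n+\tilde\delta+J_n+n^{-1}).$$
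By (4.17) and (4.19), we get the nonrandom bound $d_N\le C\delta_n+o(d_n)$ along $\mathcal N$. For $n\notin\mathcal N$ we have $n^{-1/2}<\gamma_n$, and (4.12) gives $d_N\le C\delta_n$. Since $\delta_N\asymp\delta_n$, for all large $N$,
$$d_N/\delta_N\le C+\tfrac12\,d_n/\delta_n,\qquad n=\lfloor N/3\rfloor.$$
By induction, $d_n=O(\delta_n)$.

For the second part of (4.18), put $T=t_nn^{1/2}$. If $n\notin\mathcal N$, then $T^{-1}\le\gamma_n=o(d_n)$. If $T>n/3$, then $T^{-1}\le3/n=o(d_n)$. In the remaining case, (4.20) gives $1-|\alpha(t_n+s)|^2\le6/n$ for $|s|\le n^{-1/2}$. So $|\chi_n|\ge c$ on $[T,T+1]$. Apply (4.1) to $F_n$ and $F_n^*$, with $\chi=|\chi_n|^2\overline{\chi_n}$:
$$cT^{-1}\le T^{-1}\int|\chi_n(t)|^4w_1(t/T)\,dt\le C(e_n+J_n)=o_p(d_n).$$
This completes the proof of (4.18).

*Step 4: conditions* (a)–(c). From (4.12), (4.17) and (4.18), we have $d_n\asymp|\nu_n|$ and $\gamma_n=o(|\nu_n|)$. Condition (c) now follows from (4.18).

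For $n^{1/2}\le x<(n+1)^{1/2}$, both $x^3P(|X|>x)$ and $|\mu(x)-\mu_n|$ are at most $3n^{1/2}\gamma_n=o(|\mu_n|)$. Thus $\mu(x)\neq0$ for large $x$, and (a) holds.

Since $B_n\asymp x_n^3$, (4.15) says that
$$nE\min(1,X^6/x_n^6)\to0.\tag{4.21}$$
By truncation at $x_n$ and Chebyshev's inequality, (4.21) implies
$$\sum X_j^3=n\mu(x_n)+o_p(x_n^3).\tag{4.22}$$
Comparison with the last relation in (4.17) gives (b).

*Step 5: sufficiency.* Assume (a)–(c). For $x\le y\le2x$ we have $|\mu(y)-\mu(x)|\le8x^3P(|X|>x)$. By (a), $\mu$ is eventually of one sign and $|\mu|$ is slowly varying. In particular $x_n=n^{1/3+o(1)}$. Karamata's theorem [Bingham, Goldie and Teugels (1987), Chapter 1] and (a) give
$$\gamma_n=\frac4n\int_0^{n^{1/2}}y^3P(|X|>y)\,dy+2\int_{n^{1/2}}^\infty yP(|X|>y)\,dy=o(|\nu_n|),$$
$$nE\min(1,X^6/x_n^6)=6nx_n^{-6}\int_0^{x_n}y^5P(|X|>y)\,dy=o\{|\mu(x_n)/\mu_n|\}.$$
By (b), relations (4.21) and (4.22) hold. Hence $\kappa=\nu_n\{1+o_p(1)\}$, and $q=o_p(|\nu_n|)$ as in (4.16).

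Fix $K$. Compare both $F_n$ and $F_n^*$ with $\Phi-\nu_n\phi''/6$ by Esseen's inequality, taking $T=\max(c_1n^{1/2},K/|\nu_n|)$. By Lemma 4.3, the range $t\le c_1n^{1/2}$ contributes $o_p(|\nu_n|)$. If $X$ is lattice then $t_n$ is bounded, so (c) gives $|\mu_n|\to\infty$, and there is no other range.

If $X$ is nonlattice, put $n'=\lceil x_n^2\rceil=n^{2/3+o(1)}$. By (b), $\mu_{n'}\sim\mu_n$. Condition (c) at the index $n'$ then shows that, for large $n$,
$$|\alpha(u)|\le1-1/n',\qquad c_1/2\le u\le2K/|\mu_n|.$$
On this range, $|\alpha(u)|^n$ and $E|\hat\alpha(u)|^n$ are at most $e^{-cn/n'}$, by Lemma 4.3(iii). Since $\hat\sigma\to1$, the range $c_1n^{1/2}\le t\le T$ also contributes $o_p(|\nu_n|)$.

As $K$ is arbitrary, both distribution functions equal $\Phi-\nu_n\phi''/6+o_p(|\nu_n|)$ uniformly. Therefore $e_n=o_p(|\nu_n|)$ and $d_n\sim|\nu_n|\phi(0)/6$. □

**PROOF OF THEOREM 3.1.** Suppose $X$ is nonlattice and has a finite, nonzero third moment. Then $d_n\asymp n^{-1/2}$ by Esseen (1945), and $e_n=o(n^{-1/2})$ almost surely by Singh (1981).

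Conversely, suppose $e_n=o(d_n)$ almost surely. Then (a)–(c) hold, $d_n\asymp|\nu_n|$, and $|\mu|$ is slowly varying. Theorem 2.1 gives $\tilde\delta=O(d_n)$ almost surely. By (4.13) and the nonrandom relation $m_n=\nu_n+o(d_n)$, we have $\kappa/\nu_n\to1$ almost surely. By the law of the iterated logarithm,
$$\sum X_j^3=\hat\sigma^3n^{3/2}\kappa+O\{(n\log\log n)^{1/2}\}=n\mu_n\{1+o(1)\}\quad\text{almost surely}.$$
Taking differences gives $X_n^3/(n\mu_n)\to0$. By the second Borel–Cantelli lemma,
$$\sum_nP(|X|>x_n)<\infty.$$

The function $\zeta(y)=y^3/|\mu(y)|$ is regularly varying with index $3$, and $\zeta(x_n)\sim n$ by (b). Hence, for large $j$, every integer $n$ between $\zeta(2^j)/4$ and $\zeta(2^j)/2$ satisfies $2^{j-1}<x_n\le2^j$. It follows that the numbers
$$\epsilon_j=2^{3j}P(|X|>2^j)/|\mu(2^j)|,$$
defined for large $j$, have a finite sum.

Since $|\mu(2^{j+1})/\mu(2^j)-1|\le8\epsilon_j$, the sequence $\mu(2^j)$ converges to a finite nonzero limit. Summability of $\epsilon_j$ now gives $\sum_j2^{3j}P(|X|>2^j)<\infty$. So $E|X|^3<\infty$, and $EX^3$ equals that nonzero limit. Finally, (c) gives $t_n\to\infty$, which is impossible for a lattice law. □
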